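\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{The Exact Restart Length for\\ Inexact GMRES Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inexact GMRES policy iteration evaluates each policy with GMRES, restarted every $W$ steps, until the infinity-norm of the residual has dropped by a given factor. We ask how large $W$ must be for this loop to end. With discount factor $\gamma$ and $n\geq(1-\gamma)^{-2}/4$ states, it ends on every Markov decision process if and only if $\gamma^W(1+\sqrt n)<2$. When the reverse inequality is strict and $n\geq361$, it runs forever on an open set of problems. The threshold comes from an exact worst-case result: $i\leq(n-\sqrt n)/2$ steps of GMRES can multiply the infinity-norm of the residual by $\frac{1+\sqrt n}{2}\gamma^i$, and by no more. For uniformly mixing chains the required length is logarithmic in $1/(1-\gamma)$, and we determine it up to an additive constant. Finally, every nonincreasing GMRES convergence curve occurs in policy evaluation, and we find the number of states it requires up to a factor polynomial in its length.
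\end{abstract}

\begin{keyword}
Dynamic programming; Policy evaluation; Restarted GMRES; Stagnation.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Policy iteration solves a discounted Markov decision process (MDP) through a sequence of linear systems with coefficient matrix $I-\gamma P$, where $P$ is row-stochastic. For large state spaces, \cite{G22} propose inexact GMRES policy iteration (iGMRES-PI). It treats each system with GMRES, restarts every $W$ steps to save memory, and stops on an infinity-norm test. They prove local convergence of the outer iteration and motivate GMRES by the location of the eigenvalues of $I-\gamma P$. In their experiments it is far less sensitive to $\gamma$ than value iteration (VI). GMRES has since become the default inner solver of the library madupite~\citep{G25}. The restart length is left to the user, although the convergence theorem applies only if the inner loop ends.

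\cite{G24} show that the loop ends whenever the inner solver contracts linearly, and they study the contraction of several solvers. For general matrices, restarted GMRES converges if the symmetric part is definite~\citep{EES83}, and \cite{SS08} extend this condition to polynomials in the matrix. Otherwise it may stagnate~\citep{ZOE03,Embree03}. Comparison with the fixed-point iteration gives a standard bound of the form $\sqrt n\,\gamma^i$; see \citep[Remark~5]{BGRT26} for a recent instance. The lower bound of \cite{GGC23} for first-order methods is of order $\gamma^i$ and does not grow with $n$. These results leave open whether GMRES really pays for the size of the state space. \cite{GPS96} prove that any nonincreasing convergence curve is compatible with any nonzero eigenvalues, but their matrices need not come from Markov chains, and structure can restrict the possible curves~\citep{CS26}.

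We determine the worst case of GMRES for policy evaluation, including the constant (Subsection~\ref{sec:worst}). We then find the exact restart length which guarantees termination, and show that failure below it survives perturbation of the data (Subsection~\ref{sec:restart}). This length is about $\frac12\log(n/4)/(1-\gamma)$. Under uniform mixing, its dependence on the horizon $1/(1-\gamma)$ drops from linear to logarithmic, and no further (Subsection~\ref{sec:mixing}). Subsection~\ref{sec:curves} describes the possible convergence curves. In the explicit examples, all eigenvalues of $I-\gamma P$ but one are equal to $1$, so clustering prevents none of these effects. Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:numbers} evaluates the thresholds at practical sizes.

\section{Problem Setting \& Background}\label{sec:setting}

We label the states $0,\dots,n-1$ and fix $\gamma\in(0,1)$. The set of row-stochastic $n\times n$ matrices is $\mathbb S_n$. We write $\one$ for the all-ones vector, $e_s$ for the unit vector of state $s$, and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. Arithmetic is exact throughout, and
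\[
c_n=\frac{1+\sqrt n}{2}.
\]

\subsection{Inexact Policy Iteration}

At the iterate $V_k$, iGMRES-PI selects a greedy policy, with transition matrix $P\in\mathbb S_n$ and cost vector $g$. Let $J=I-\gamma P$ and $\Phi=g-JV_k$. Starting from $V_k$, the inner loop works on $JV=g$ until
\begin{equation}\label{eq:stop}
\|g-JV\|_\infty\leq\alpha\|\Phi\|_\infty ,
\end{equation}
where $\alpha\in(0,1)$. The test is made after every GMRES step. After each cycle of $W$ steps, GMRES restarts from its current iterate.

The residuals depend only on the pair $(P,\Phi)$ and scale with $\Phi$. Every pair occurs in a one-action MDP, for instance with $g=\Phi$ and $V_0=0$. Up to scaling, it also occurs arbitrarily close to the optimal cost $V^*$, at $V_0=V^*-tJ^{-1}\Phi$.

We call $W$ \emph{safe} for a subset of $\mathbb S_n$ if the inner loop ends for every $P$ in that subset, every $\Phi$ and every $\alpha\in(0,1)$.

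\subsection{GMRES}

The residual after $j$ steps of VI is $\gamma^jP^j\Phi$. Put $B_j=I-\gamma^jP^j$. The residual $\Phi_i$ after $i$ steps of GMRES without restart~\citep{SS86} is the vector of least Euclidean norm in
\begin{align*}
\mathcal R_i&=\Phi+\operatorname{span}\{J\Phi,PJ\Phi,\dots,P^{i-1}J\Phi\}\\
&=\Phi+\operatorname{span}\{B_1\Phi,\dots,B_i\Phi\}.
\end{align*}
This set is the affine hull of $\Phi,\gamma P\Phi,\dots,\gamma^iP^i\Phi$. Minimality means that
\begin{equation}\label{eq:orth}
\langle\Phi_i,v\rangle=\|\Phi_i\|_2^2\qquad\forall\,v\in\mathcal R_i .
\end{equation}
Conversely, suppose that $z=\sum_{j=0}^ia_j\gamma^jP^j\Phi$ is nonzero and
\begin{equation}\label{eq:cert}
\langle z,\gamma^jP^j\Phi\rangle=\|z\|_2^2,\qquad j=0,\dots,i.
\end{equation}
Multiplying by $a_j$ and summing gives $\sum_ja_j=1$. Hence $z\in\mathcal R_i$, and so $z=\Phi_i$.

We say that $(P,\Phi)$ \emph{stagnates} if $\Phi\neq0$ and
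\begin{equation}\label{eq:stag}
\langle\Phi,B_j\Phi\rangle=0,\qquad j=1,\dots,W.
\end{equation}
Then $\Phi_1=\dots=\Phi_W=\Phi$, so the inner loop does not end for any $\alpha$. The same holds for every shorter restart length.

\section{Theoretical Analysis}

\subsection{The Worst Case of GMRES}\label{sec:worst}

GMRES minimizes the Euclidean norm, while \eqref{eq:stop} measures the infinity-norm. We first bound the loss this causes, by the argument behind the inequality of \cite{Buzano74}.

\begin{lem}\label{lem:sphere}
For every $v\in\mathcal R_i$ we have $\|\Phi_i\|_\infty\leq c_n\|v\|_\infty$.
\end{lem}
\begin{pf}
By \eqref{eq:orth}, $\|\Phi_i-v/2\|_2=\|v\|_2/2$. Therefore
$\|\Phi_i\|_\infty\leq\frac12\|v\|_\infty+\frac12\|v\|_2\leq c_n\|v\|_\infty$.~\qed
\end{pf}

The next theorem shows that GMRES can suffer this entire loss while gaining nothing on the rate of VI.

\begin{thm}[exact worst case]\label{thm:worst}
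For all $P\in\mathbb S_n$, $\Phi\in\mathbb R^n$ and $i\geq1$,
\begin{equation}\label{eq:worst}
\|\Phi_i\|_\infty\leq c_n\gamma^i\|\Phi\|_\infty .
\end{equation}
Moreover, each of the following holds for some deterministic chain $P$ and some $\Phi\neq0$.
\begin{itemize}
\item[(a)] If $i\leq(n-\sqrt n)/2$, then \eqref{eq:worst} is an equality.
\item[(b)] If $i\leq n-3$, then $\|\Phi_j\|_\infty\geq c_{n-i+1}\gamma^i\|\Phi\|_\infty$ for all $j=1,\dots,i$.
\end{itemize}
\end{thm}
\begin{pf}
Lemma~\ref{lem:sphere} with $v=\gamma^iP^i\Phi$ gives \eqref{eq:worst}.

For the examples, give state $s$ the depth $d(s)=\min\{s,i\}$. State $0$ is absorbing, and each $s\geq1$ moves to state $d(s)-1$. This is the path of \cite{GGC23} with its farthest state repeated $M=n-i$ times.

(a) Define $u_0=0$ and, for $1\leq l\leq i$,
\[
Mu_l=(M-1)u_{l-1}+(n+\sqrt n)(\gamma^{l-1}-\gamma^l).
\]
Then $u_l>0$ for $l\geq1$, and summation gives
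\begin{equation}\label{eq:usum}
Mu_l+\sum_{d<l}u_d=(n+\sqrt n)(1-\gamma^l).
\end{equation}
In particular $u_l\leq(n+\sqrt n)/M\leq2$. Let $u(s)=u_{d(s)}$ and $\Phi=\one-u$, so that $\|\Phi\|_\infty=1$.

We have $(P^ju)(s)=u_{\max\{d(s)-j,0\}}$. Thus $P^i\Phi=\one$, and the vectors $u,\dots,P^{i-1}u$ form a triangular system with diagonal $u_1>0$. It follows that $\Phi,\dots,P^i\Phi$ span all functions of the depth. One of these functions is $y=\one+\sqrt n\,e_0$. By \eqref{eq:usum} with $l=i-j$,
\[
\langle y,P^j\Phi\rangle=(n+\sqrt n)\gamma^{i-j},\qquad j=0,\dots,i.
\]
Since $\|y\|_2^2=2(n+\sqrt n)$, the vector $z=\gamma^iy/2$ satisfies \eqref{eq:cert}. Hence $\Phi_i=z$ and $\|\Phi_i\|_\infty=c_n\gamma^i$.

(b) Let $\eta=1/(\sqrt{M+1}-1)\leq1$ and $\Phi(s)=(1+\eta)\gamma^{d(s)}-\eta$. Again $\|\Phi\|_\infty=1$. With $y=(1+\eta)e_0-\eta\one$, we have $J\Phi=(1-\gamma)y$ and $P^ly-P^{l-1}y=(1+\eta)e_l$ for $1\leq l<i$. Hence
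\[
\mathcal R_j=\Phi+\operatorname{span}\{y,e_1,\dots,e_{j-1}\},\qquad 1\leq j\leq i.
\]
If an element of $\mathcal R_j$ has value $t$ at state $0$, its value at each $s\geq j$ is $(1+\eta)\gamma^{d(s)}-\eta t$. Its other entries are free. Minimizing the Euclidean norm over $t$ gives
\begin{align*}
\Phi_j(0)&=\frac{\eta(1+\eta)\sum_{s\geq j}\gamma^{d(s)}}{1+\eta^2(n-j)}\\
&\geq\gamma^i\,\frac{\eta(1+\eta)M}{1+\eta^2M}=c_{M+1}\gamma^i,
\end{align*}
where we used $d(s)\leq i$ and $n-j\geq M$.~\qed
\end{pf}

Without restarts, GMRES therefore meets \eqref{eq:stop} within
\begin{equation}\label{eq:count}
\left\lceil\frac{\log(c_n/\alpha)}{\log(1/\gamma)}\right\rceil
\end{equation}
steps. For fixed $\alpha$ and $\gamma$ and large $n$, this count is attained to within one step. Indeed, take $i$ two less than \eqref{eq:count} in part (b); then $i=O(\log n)$, so $c_{n-i+1}\geq\gamma c_n$. The corresponding count for VI has no factor $c_n$.

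\subsection{The Restart Length}\label{sec:restart}

By \eqref{eq:worst}, every cycle contracts when $c_n\gamma^W<1$. Failure of this estimate does not by itself prevent convergence, since a cycle may increase the infinity-norm while decreasing the Euclidean norm. We therefore construct a stagnating pair, and then show that nearby pairs fail as well. Assume that
\begin{equation}\label{eq:size}
2(1+\sqrt n)(1-\gamma)\geq\gamma ,
\end{equation}
which holds if $n\geq(1-\gamma)^{-2}/4$. Put $\theta=\gamma^W$, and suppose for the construction that $c_n\theta\geq1$. Define
\[
w_l=(n-1)\,\frac{\gamma^{-l}-\gamma^{-(l-1)}}{\gamma^{-W}-1},\qquad l=1,\dots,W.
\]
These numbers increase with $l$ and sum to $n-1$. Since $\gamma^{-W}-1\leq(\sqrt n-1)/2$, condition \eqref{eq:size} gives $w_1\geq1$.

The \emph{layered chain} $P$ is defined as follows. Layer $0$ is the absorbing state $0$. For $1\leq l\leq W$, layer $l$ has $\lfloor w_l\rfloor$ states, which all move to one fixed state of layer $l-1$. This leaves an integer number $R=\sum_l(w_l-\lfloor w_l\rfloor)$ of states. If $R>0$, each of them moves to the fixed state of layer $l-1$ with probability $(w_l-\lfloor w_l\rfloor)/R$. The absorption time $\tau$ then satisfies
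\begin{equation}\label{eq:hit}
\sum_{s\neq0}\Pr\nolimits_s(\tau=l)=w_l,\qquad l=1,\dots,W.
\end{equation}

Let $\chi=\one-e_0$ and $\mathcal U=\operatorname{span}\{\one,\chi\}$. The orthogonal projector $Q$ onto $\mathcal U$ keeps the entry at state $0$ and averages the others. Define $A:\mathcal U\to\mathcal U$ by $A\one=(1-\theta)\one$ and $A\chi=\chi$. The layer sizes are chosen so that the $W$ equations \eqref{eq:stag} reduce to a single one on $\mathcal U$.

\begin{lem}\label{lem:layer}
For the layered chain,
\begin{equation}\label{eq:compress}
QB_jv=\frac{1-\gamma^j}{1-\theta}\,Av,\qquad v\in\mathcal U,\ \ 1\leq j\leq W.
\end{equation}
The equation
\begin{equation}\label{eq:quad}
(n-1)\,t\,(t-\theta)+1-\theta=0
\end{equation}
has real roots $0<\epsilon\leq\epsilon'$, which are distinct if $c_n\theta>1$. With $\Phi=e_0+\epsilon\chi$, the pair $(P,\Phi)$ stagnates.
\end{lem}
\begin{pf}
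For $v=\one$, \eqref{eq:compress} is immediate. Since $(P^j\chi)(s)=\Pr_s(\tau>j)$, equation \eqref{eq:hit} gives
\[
QP^j\chi=\frac{\gamma^{-W}-\gamma^{-j}}{\gamma^{-W}-1}\,\chi ,
\]
which yields \eqref{eq:compress} for $v=\chi$.

The discriminant of \eqref{eq:quad} has the sign of $n\theta^2-(2-\theta)^2$, and hence of $c_n\theta-1$. The roots are positive because
\begin{equation}\label{eq:vieta}
\epsilon+\epsilon'=\theta,\qquad(n-1)\epsilon\epsilon'=1-\theta .
\end{equation}
Finally $A\Phi=\Phi-\theta\one$, so $\langle\Phi,A\Phi\rangle$ is the left-hand side of \eqref{eq:quad} at $t=\epsilon$. It vanishes, and \eqref{eq:stag} follows from \eqref{eq:compress}.~\qed
\end{pf}

Exact stagnation is destroyed by almost any perturbation. The following criterion, which applies to any chain, shows when the failure to terminate persists.

\begin{lem}\label{lem:stable}
Let $(P,\Phi)$ stagnate, and suppose that
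\begin{equation}\label{eq:crit}
|\langle\Phi,B^2\Phi\rangle|<\|B\Phi\|_2^2
\end{equation}
for all $B=\sum_{j=1}^Wa_jB_j$ with $a\in\mathbb R^W\setminus\{0\}$. Then, for each $\alpha\in(0,1)$, the inner loop runs forever on a neighborhood of $(P,\Phi)$ in $\mathbb S_n\times\mathbb R^n$.
\end{lem}
\begin{pf}
Consider a nearby pair $(\tilde P,v)$, and form the matrices $B_j$ with $\tilde P$. Put
\[
h_j=\langle v,B_jv\rangle,\qquad G_{jl}=\langle B_jv,B_lv\rangle .
\]
By \eqref{eq:crit}, $G$ is positive definite at $(P,\Phi)$, and hence nearby. One cycle maps $v$ to
\[
v^+=v-\sum_l(G^{-1}h)_l\,B_lv .
\]
Since $v^+\perp B_jv$, the new value of $h_j$ is $\langle v^+,B_j(v^+-v)\rangle$. That is,
\[
h^+=-KG^{-1}h,\qquad K_{jl}=\langle v^+,B_jB_lv\rangle .
\]
The matrix $K$ is symmetric and depends continuously on $(\tilde P,v)$. At $(P,\Phi)$ we have $h=0$ and $v^+=\Phi$. There \eqref{eq:crit} reads $|a^\top Ka|<a^\top Ga$, so $KG^{-1}$ has spectral radius below one.

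Consequently there are a norm $|\cdot|$ on $\mathbb R^W$ and constants $q<1$, $L$ and $\delta>0$ such that
\[
|h^+|\leq q|h|,\qquad\|v^+-v\|_2\leq L|h|
\]
whenever $\|\tilde P-P\|_2\leq\delta$ and $\|v-\Phi\|_2\leq\delta$. Shrink $\delta$ until $\|\Phi\|_\infty-\delta>\alpha(\|\Phi\|_\infty+\delta)$. The conditions
\[
\|\tilde P-P\|_2<\delta,\qquad\|v-\Phi\|_2+\frac{L|h|}{1-q}<\delta
\]
define an open neighborhood of $(P,\Phi)$, and a cycle preserves them.

The residuals inside a cycle are no farther from $v$ than $v^+$ is, because their differences from $v$ are projections of $v$ onto nested subspaces. Thus all residuals stay within $\delta$ of $\Phi$, and \eqref{eq:stop} never holds.~\qed
\end{pf}

\begin{lem}\label{lem:check}
If $c_n\theta>1$ and $n\geq361$, the pair of Lemma~\ref{lem:layer} satisfies \eqref{eq:crit}.
\end{lem}
\begin{pf}
By \eqref{eq:compress}, $QB=\lambda A$ on $\mathcal U$ for some scalar $\lambda$. Write $E=B-\lambda I=\sum_{j=0}^W\beta_jP^j$ and $x=E\chi$. Then $Qx=0$. Since $\Phi=\one-(1-\epsilon)\chi$ and $B\one\in\mathcal U$, we obtain the orthogonal decomposition
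\begin{equation}\label{eq:split}
B\Phi=\lambda A\Phi-(1-\epsilon)x .
\end{equation}
Also $\langle\Phi,Bx\rangle=\langle\Phi,E^2\chi\rangle=\epsilon\,\one^\top E^2\chi$, because $x\perp\Phi$ and $E^2\chi$ vanishes at state $0$. Therefore
\begin{equation}\label{eq:two}
\langle\Phi,B^2\Phi\rangle=\lambda^2\langle\Phi,A^2\Phi\rangle-\epsilon(1-\epsilon)\,\one^\top E^2\chi .
\end{equation}
We compare each term with the matching part of \eqref{eq:split}.

For the first term, the identity $A^2=(2-\theta)A-(1-\theta)I$ gives $\langle\Phi,A^2\Phi\rangle=-(1-\theta)\|\Phi\|_2^2$. By \eqref{eq:vieta}, $A\Phi=(1-\theta)e_0-\epsilon'\chi$ and $\|A\Phi\|_2^2=(n-1)\epsilon'^2\|\Phi\|_2^2$. Hence
\begin{equation}\label{eq:first}
|\langle\Phi,A^2\Phi\rangle|=\frac{\epsilon}{\epsilon'}\,\|A\Phi\|_2^2 .
\end{equation}

For the second term, put
\[
u_l=\sum_{j<l}\beta_j,\quad Z=\sum_{l=1}^Ww_lu_l^2,\quad\sigma_l=\sum_{j=1}^{l-1}u_ju_{l-j}.
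\]
The vector $x$ equals $u_l$ on layer $l$, and $\lfloor w_l\rfloor\geq w_l/2$. Thus $Z\leq2\|x\|_2^2$. Using \eqref{eq:hit}, then $\beta_j=u_{j+1}-u_j$, and then $w_{l-1}=\gamma w_l$, we get
\begin{align*}
\one^\top E^2\chi&=\sum_{l=1}^Ww_l\sum_{j+j'<l}\beta_j\beta_{j'}
=\sum_{l=1}^Ww_l(\sigma_{l+1}-\sigma_l)\\
&=w_W\sigma_{W+1}-(1-\gamma)\sum_{l=2}^Ww_l\sigma_l .
\end{align*}
Write $w_l=w\gamma^{-l}$. Since $\sqrt{w_jw_{l-j}}=w\gamma^{-l/2}$, the Cauchy--Schwarz inequality gives $|\sigma_l|\leq\gamma^{l/2}Z/w$ for $l\leq W+1$. Hence
\begin{align*}
|\one^\top E^2\chi|&\leq\Big(\gamma^{-W/2}+(1-\gamma)\sum_{l=2}^W\gamma^{-l/2}\Big)Z\\
&\leq3\gamma^{-W/2}Z\leq6\sqrt{c_n}\,\|x\|_2^2 .
\end{align*}
By \eqref{eq:vieta} and $\theta>1/c_n$, we have $\epsilon^2\leq(1-\theta)/(n-1)\leq(1+\sqrt n)^{-2}$. Thus $\epsilon/(1-\epsilon)\leq1/\sqrt n$. Combining these bounds with \eqref{eq:split}--\eqref{eq:first} yields
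\[
|\langle\Phi,B^2\Phi\rangle|\leq\max\Big\{\frac{\epsilon}{\epsilon'},\,6\sqrt{\frac{c_n}{n}}\Big\}\,\|B\Phi\|_2^2 .
\]
The maximum is below one, as $\epsilon<\epsilon'$ and $18(1+\sqrt n)<n$ for $n\geq361$.

It remains to exclude $B\Phi=0$. In that case \eqref{eq:split} gives $\lambda=0$ and $x=0$. Then $Z=0$, so $\beta_0=\dots=\beta_{W-1}=0$. Since $\beta_0=\sum_ja_j$ and $\beta_j=-\gamma^ja_j$ for $j\geq1$, this forces $a=0$.~\qed
\end{pf}

We can now answer the main question.

\begin{thm}[exact restart length]\label{thm:restart}
Assume \eqref{eq:size}. Then $W$ is safe for $\mathbb S_n$ if and only if
\begin{equation}\label{eq:threshold}
\gamma^W(1+\sqrt n)<2 .
\end{equation}
If $\gamma^W(1+\sqrt n)>2$ and $n\geq361$, then for every $\alpha\in(0,1)$ the inner loop runs forever on a nonempty open subset of $\mathbb S_n\times\mathbb R^n$.
\end{thm}
\begin{pf}
Under \eqref{eq:threshold}, each cycle multiplies the infinity-norm of the residual by at most $c_n\gamma^W<1$, by \eqref{eq:worst}. Otherwise Lemma~\ref{lem:layer} provides a stagnating pair. The last claim follows from Lemmas~\ref{lem:stable} and~\ref{lem:check}.~\qed
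\end{pf}

The open set contains chains whose transition probabilities are all positive. By scaling, the failure also occurs in every neighborhood of $V^*$. Neither a small $\alpha$ nor a good initial guess can therefore compensate for a short restart length.

\begin{rem}\label{rem:small}
Without \eqref{eq:size}, condition \eqref{eq:threshold} is still sufficient, and $W<n$ is unsafe whenever $c_{n-W+1}\gamma^W\geq1$. To see this, let $M=n-W$, and let $\epsilon>0$ solve \eqref{eq:quad} with $M$ in place of $n-1$. Define $F_0=0$ and
\[
1+M\epsilon F_j=\gamma^{-j}(1+M\epsilon^2),\qquad 1\leq j\leq W,
\]
so that $0<F_1<\dots<F_W=1$. Take the chain of Theorem~\ref{thm:worst} with $i=W$, but send each of the $M$ deepest states to state $j-1$ with probability $F_j-F_{j-1}$. Let $\Phi$ equal $\epsilon$ on those states, $1$ at state $0$, and $0$ elsewhere. Then $\langle\Phi,P^j\Phi\rangle=1+M\epsilon F_j=\gamma^{-j}\|\Phi\|_2^2$ for $1\leq j\leq W$, which is \eqref{eq:stag}.
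\end{rem}

\subsection{Mixing and the Discount Factor}\label{sec:mixing}

Theorem~\ref{thm:restart} shows that insensitivity to $\gamma$ requires a further property of the chain. For $\kappa\in(0,1)$, let $\mathbb S_n(\kappa)$ consist of the matrices in $\mathbb S_n$ whose rows are pairwise within total variation distance $\kappa$. For these matrices, $\operatorname{sp}(v)=\max v-\min v$ satisfies $\operatorname{sp}(Pv)\leq\kappa\operatorname{sp}(v)$~\citep[Section~6.6]{Put94}.

The sufficient condition below uses the familiar device of spending one step on an outlying eigenvalue~\citep{CIKM96}. The converse shows that the resulting factor $1/(1-\gamma)$ cannot be removed.

\begin{thm}[uniformly mixing chains]\label{thm:mixing}
Let
\[
\Delta=\frac{(1+\sqrt n)\,\gamma^W\kappa^{W-1}}{1-\gamma}.
\]
If $\Delta<1$, then $W$ is safe for $\mathbb S_n(\kappa)$. If $\Delta\geq16/(1-\kappa)^2$ and $n\geq100W$, then some pair with $P\in\mathbb S_n(\kappa)$ stagnates.
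\end{thm}
\begin{pf}
The vector $v=\frac{\gamma^W}{1-\gamma}(P-I)P^{W-1}\Phi$ is an affine combination of two VI residuals, so it lies in $\mathcal R_W$. Since $\|(P-I)x\|_\infty\leq\operatorname{sp}(x)$ for all $x$, Lemma~\ref{lem:sphere} gives $\|\Phi_W\|_\infty\leq\Delta\|\Phi\|_\infty$. This proves the first claim.

For the second, put $\Gamma=\gamma^{-W}$, $L=2W+1\leq3W$ and $M=n-L\geq0.97n$. Note that $1+\sqrt n\leq1.1\sqrt n$. We first check that
\begin{equation}\label{eq:room}
8L\Gamma^2\leq M .
\end{equation}
If $\Gamma\leq2$, then $8L\Gamma^2\leq96W\leq M$. If $\Gamma>2$, then $W(1-\gamma)\geq1-\gamma^W>1/2$, so $\Gamma\leq2.2\sqrt n\,W\kappa^{W-1}/\Delta$. The bounds $W\kappa^{W-1}\leq(1-\kappa)^{-1}$ and $W^2\kappa^{W-1}\leq2(1-\kappa)^{-2}$ then give
\[
8L\Gamma^2\leq\frac{233\,n}{\Delta^2(1-\kappa)^3}\leq\frac{233}{256}\,n\leq M .
\]

The chain has an absorbing state $0$, two paths $x_0^\pm,\dots,x_{W-1}^\pm$, and $M$ source states. For $1\leq j<W$, state $x_j^\pm$ moves to $x_{j-1}^\pm$ with probability $\kappa$, and each source moves to $x_{j-1}^-$ with probability $\kappa p_j$. All remaining probability goes to state $0$. If $p_j\geq0$ and $\sum_jp_j\leq1$, every row has mass at least $1-\kappa$ at state $0$, so $P\in\mathbb S_n(\kappa)$.

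Let $\Phi$ equal $\epsilon$ on the sources, $a\pm1$ at $x_0^\pm$, and $a$ elsewhere, where
\[
\epsilon=\sqrt{\frac{2}{M-4L\Gamma(\Gamma-1)}},\qquad a=2\Gamma\epsilon .
\]
Substitution gives
\[
\|\Phi\|_2^2=\epsilon^2(2M+4L\Gamma),\qquad a\,\one^\top\Phi=\Gamma\|\Phi\|_2^2 .
\]
For $1\leq j<W$, the vector $P^j\Phi-a\one$ equals $\pm\kappa^j$ at $x_j^\pm$, equals $-\kappa^jp_j$ on the sources, and vanishes elsewhere. Also $P^W\Phi=a\one$. Setting $p_W=0$, we obtain
\[
\langle\Phi,P^j\Phi\rangle=\Gamma\|\Phi\|_2^2-M\epsilon\kappa^jp_j,\qquad1\leq j\leq W.
\]
Thus \eqref{eq:stag} holds with
\[
p_j=\frac{(\Gamma-\gamma^{-j})\|\Phi\|_2^2}{M\epsilon\kappa^j}\geq0 .
\]
By \eqref{eq:room}, $\epsilon\leq2/\sqrt M$ and $\|\Phi\|_2^2/(M\epsilon)\leq5/\sqrt M$. Moreover $\Gamma-\gamma^{-j}\leq\Gamma(1-\gamma)(W-j)$. Therefore
\[
\sum_jp_j\leq\frac{5\Gamma(1-\gamma)\kappa^{1-W}}{\sqrt M(1-\kappa)^2}
=\frac{5(1+\sqrt n)}{\sqrt M\,\Delta(1-\kappa)^2}<1,
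\]
as required.~\qed
\end{pf}

Increasing $W$ by one multiplies $\Delta$ by $\gamma\kappa$. Provided that the first $W$ with $\Delta<1$ is at most $n/100$, the least safe length for $\mathbb S_n(\kappa)$ is therefore
\[
\frac{\log\big(\sqrt n/(1-\gamma)\big)}{\log\big(1/(\gamma\kappa)\big)}+O_\kappa(1),
\]
where the error is bounded in terms of $\kappa$ alone.

\subsection{Convergence Curves}\label{sec:curves}

We finally consider the whole run of GMRES without restarts. Let $N\geq2$ and $f_0\geq\dots\geq f_{N-1}>f_N=0$. Denote by $n(f)$ the least number of states for which some pair $(P,\Phi)$ has $\|\Phi_i\|_2=f_i$ for $i=0,\dots,N$. The quantity
\[
C(f)=\max_{0\leq j\leq i<N}\frac{f_i}{\gamma^{i-j}f_j}
\]
measures how far the curve falls behind the rate $\gamma$. The following is a quantitative counterpart, for Markov chains, of the theorem of \cite{GPS96}.

\begin{thm}[attainable curves]\label{thm:curves}
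For every $\gamma\in(0,1)$ and every such curve,
\[
\max\{N,\,C(f)^2\}\leq n(f)\leq8N^3C(f)^2 .
\]
The upper bound is achieved with a matrix $J$ whose eigenvalues are $1-\gamma,1,\dots,1$.
\end{thm}
\begin{pf}
GMRES ends within $n$ steps, so $n\geq N$. Since $\gamma^{i-j}P^{i-j}\Phi_j\in\mathcal R_i$, we also have $f_i\leq\sqrt n\,\gamma^{i-j}f_j$. This proves the lower bound.

For the upper bound we first choose the Gram matrix $G$ of the vectors $\gamma^jP^j\Phi$, $0\leq j<N$. If $G$ is positive definite, then $\|\Phi_i\|_2^{-2}=\one^\top G_i^{-1}\one$, where $G_i$ is its leading block with indices $0,\dots,i$.

Put $s_0=1$ and, for $1\leq j<N$, put $q_j=f_j/f_{j-1}$ and $s_j=(1-q_j^2)^{1/2}$. Let $F$ be lower bidiagonal with unit diagonal and
\[
F_{j,j-1}=-(1-s_j)/q_j\in[-1,0].
\]
With $D=\operatorname{diag}(f_0,\dots,f_{N-1})$, define $G=DF^{-1}F^{-\top}D$. Then $(FD^{-1}\one)_j=s_j/f_j$. As $F$ is triangular,
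\[
\one^\top G_i^{-1}\one=\sum_{j\leq i}s_j^2/f_j^2=f_i^{-2}.
\]
Since $\|F\|_2\leq2$, we have $G\succeq D^2/4$. The entries of $F^{-1}$ lie in $[0,1]$, so $G_{jj}\leq(j+1)f_j^2$.

We now realize $G$ by a chain. Let $b_j=\frac13\min_{l\leq j}\gamma^{j-l}f_l$. Then $b_j\leq\gamma b_{j-1}$ and $3b_j\leq f_j\leq3C(f)b_j$. The matrix $G-2\operatorname{diag}(b_j^2)$ is positive definite, so it equals $\sum_{t=1}^Nz_tz_t^\top$ for some nonzero vectors $z_t$. Set
\[
M_t=\Big\lceil\Big(\sum_j|z_{t,j}|/b_j\Big)^2\Big\rceil .
\]
The chain has three kinds of states.
\begin{itemize}
\item State $0$ is absorbing, has $\Phi(0)=0$, and receives all probability not assigned below.
\item On two paths $x_0^\pm,\dots,x_{N-1}^\pm$, we set $\Phi(x_0^\pm)=\pm b_0$ and $\Phi=0$ elsewhere. For $j\geq1$, state $x_j^\pm$ moves to $x_{j-1}^\pm$ with probability $b_j/(\gamma b_{j-1})$.
\item For each $t$ there are $M_t$ sources with $\Phi=z_{t,0}/\sqrt{M_t}$. For $1\leq j<N$, each moves to the state $x_{j-1}^\pm$ with the sign of $z_{t,j}$, with probability $|z_{t,j}|/(\gamma b_{j-1}\sqrt{M_t})$. These probabilities sum to at most one by the choice of $M_t$.
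\end{itemize}
For $j<N$, the vector $\gamma^jP^j\Phi$ equals $\pm b_j$ at $x_j^\pm$, equals $z_{t,j}/\sqrt{M_t}$ on the sources of type $t$, and vanishes elsewhere. Its Gram matrix is therefore $G$. Also $P^N\Phi=0$, so $\Phi_N=0$. The chain has no cycle other than the loop at state $0$, which gives the stated eigenvalues.

By the Cauchy--Schwarz inequality, the number of states is
\begin{align*}
1+2N+\sum_tM_t&\leq1+3N+N\sum_jG_{jj}/b_j^2\\
&\leq1+3N+\tfrac92N^2(N+1)C(f)^2 .
\end{align*}
For $N\geq2$ this is at most $8N^3C(f)^2$.~\qed
\end{pf}

\section{Numerical Evaluation}\label{sec:numbers}

Table~\ref{tab:W} lists the least safe restart length
\[
\left\lfloor\frac{\log c_n}{\log(1/\gamma)}\right\rfloor+1 .
\]
The entries are evaluations of Theorem~\ref{thm:restart} and involve no simulation. Condition \eqref{eq:size} holds for all of them.

\begin{table}[h]
\centering
\caption{Least restart length that is safe for $\mathbb S_n$.}\label{tab:W}
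\begin{tabular}{lccc}
\hline
 & $\gamma=0.9$ & $\gamma=0.95$ & $\gamma=0.99$\\
\hline
$n=10^4$ & 38 & 77 & 391\\
$n=10^6$ & 59 & 122 & 619\\
$n=10^8$ & 81 & 167 & 848\\
\hline
\end{tabular}
\end{table}

The benchmarks of \cite{G22} have $n=10^4$ and $\gamma\in\{0.95,0.99\}$. At these parameters, a guarantee for all MDPs requires $W\geq77$ and $W\geq391$, respectively. The common choice $W=30$ is unsafe at $\gamma=0.95$ for every $n\geq73$.

For $n=10^4$ and chains in $\mathbb S_n(1/2)$, Theorem~\ref{thm:mixing} shows that $W=12$ and $W=15$ suffice at the same two discount factors. Mixing can thus produce the weak dependence on $\gamma$ reported in those benchmarks, whereas the location of the eigenvalues alone cannot guarantee it.

\section{Conclusions \& Future Work}

Under \eqref{eq:size}, the inner loop of iGMRES-PI is guaranteed to end exactly when $\gamma^W(1+\sqrt n)<2$. When this many basis vectors cannot be stored, a safeguard in the spirit of \cite{GGC23} restores termination. The $W$-th VI iterate lies in the space that a cycle has already built. Restarting from it whenever its residual has the smaller infinity-norm gives contraction by $\gamma^W$ for every $W$.

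Two gaps remain. When \eqref{eq:size} fails, Remark~\ref{rem:small} only places the threshold between those given by $c_{n-W+1}$ and $c_n$. The factor $N^3$ in Theorem~\ref{thm:curves} is probably not optimal. It would also be useful to know the safe restart length under Jacobi or Gauss--Seidel preconditioning.

\end{document}
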